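\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}

\title{Collaborative Learning with Fewer Samples and Fewer Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider collaborative PAC learning of $n$ distributions, each of which is fit to error $\eps$ by one of $k$ unknown classifiers from a class of VC dimension $d$. Deng and Qiao gave a learner whose sample complexity has leading term $kd\log(n/k)\log(1/\eps)/\eps$. It returns about $k\log(n/k)$ different classifiers, although $k$ would suffice.

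We strengthen their theorem to a trade-off. For each $s\le\log_2(n/k)$, we give a learner that returns at most $sk$ classifiers and has leading term $skd(n/k)^{1/s}/\eps$. At one end of the trade-off, we obtain their guarantee with every factor of $\log(1/\eps)$ removed. For fixed $s$ and every $k>s$, the leading term is optimal up to a constant factor, even among improper learners. The lower bound uses the Borsuk--Ulam theorem.

For two labeling functions and no noise, we give a better algorithm and show that the optimal overhead with $L$ classifiers is $n^{1/(L-1)}$, up to logarithmic factors, for every fixed $L\ge2$.
\end{abstract}

\section{Introduction}

A system that serves many users has two reasons to treat them jointly. It can collect less data, and it can maintain fewer models. In \emph{Collaborative PAC Learning}~\cite{BHPQ17}, where all $n$ users share a labeling function, the two savings come together. One classifier that is accurate for everyone can be learned from $O(\log n)$ times the data needed for a single user~\cite{CZZ18,NZ18}.

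Deng and Qiao~\cite{DQ24} extended the model to populations with $k$ labeling functions. Their main theorem says that if each distribution has error at most $\eps$ under one of $k$ classifiers from a class of VC dimension $d$, then
\begin{equation}\label{eq:DQ}
O\left(\frac{kd\log(2n/k)\log(1/\eps)}{\eps}+\frac{n\log k\log(1/\eps)+n\log(n/\delta)}{\eps}\right)
\end{equation}
samples suffice to reach error $8\eps$ on all distributions with probability $1-\delta$. Their algorithm runs for about $\log(n/k)$ rounds, and each round creates $k$ new classifiers. Thus a population with only two kinds of users may end up with $\log n$ models.

We improve this theorem in both resources, and show how far the improvement can go. Section~\ref{sec:results} contains the formal statements.
\begin{itemize}
\item We give a learner that returns $sk$ classifiers and whose sample complexity has leading term $skd(n/k)^{1/s}/\eps$. The assumption and the accuracy are those of~\cite{DQ24}. With $O(k\log(2n/k))$ classifiers, it improves~\eqref{eq:DQ} to $O((kd\log(2n/k)+n\log(n/\delta))/\eps)$.
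\item We prove a matching lower bound for fixed $s$ and all $k>s$. We also show that, for every $k\ge2$, an overhead of $k\cdot\mathrm{polylog}(n/k)$ requires $\Omega(k\log(n/k)/\log\log(n/k))$ classifiers. This is in contrast to $k=1$, where one classifier is enough.
\item For $k=2$ and noiseless data, we determine the exponent of the overhead for every fixed number of classifiers.
\end{itemize}

\subsection{Problem Setup}

Let $\F\subseteq\{0,1\}^{\X}$ have VC dimension at most $d$, where $d\ge1$. For a distribution $\D$ on $\X\times\{0,1\}$, write $\err_\D(f)=\Pr_{(x,y)\sim\D}[f(x)\ne y]$. The training error of $f$ on a dataset is the fraction of examples that it mislabels. We make the usual measurability assumptions.

A learner draws examples from $\D_1,\ldots,\D_n$, choosing the source of each example adaptively. It returns classifiers $\hat f_1,\ldots,\hat f_n:\X\to\{0,1\}$. It is \emph{$(\eps,\delta)$-PAC} if, with probability at least $1-\delta$, we have $\err_{\D_i}(\hat f_i)\le\eps$ for all $i$. Its sample complexity is its expected number of draws on the worst admissible instance. Informally, its \emph{overhead} is the coefficient of $d/\eps$ in the sample complexity when $d$ is large.

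\begin{definition}[$(k,\eps)$-Realizability~\cite{CM12,DQ24}]
The distributions are $(k,\eps)$-realizable if there are $f_1^*,\ldots,f_k^*\in\F$ such that each $\D_i$ satisfies $\err_{\D_i}(f_j^*)\le\eps$ for some $j$.
\end{definition}

\begin{definition}[Budget]
A learner has budget $L$ if it always returns at most $L$ distinct classifiers. These need not belong to $\F$. If they do, the learner is proper.
\end{definition}

Throughout, $1\le k\le n$ is known to the learner, and $0<\eps,\delta\le1/10$. The letter $C$ denotes a sufficiently large universal constant. Subscripts on $\Omega$ and $\Theta$ list the parameters on which hidden constants may depend.

\subsection{Our Results}\label{sec:results}

\paragraph{A trade-off between samples and classifiers.} Our main result is the following strengthening of~\cite[Theorem~1]{DQ24}.

\begin{theorem}\label{thm:upper}
Suppose that $\D_1,\ldots,\D_n$ are $(k,\eps)$-realizable. Let $s$ be an integer with $1\le s\le\max\{1,\log_2(n/k)\}$, and let $T=(n/k)^{1/s}$. There is an $(8\eps,\delta)$-PAC learner with budget $sk$ and sample complexity
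\[
O\left(\frac{skdT}{\eps}+\frac{(nT+k^2T^2)\log(n/\delta)}{\eps}\right).
\]
With budget $(s+1)k$, the term $k^2T^2$ can be dropped.
\end{theorem}

The largest allowed $s$ has $T\le4$, which gives a direct improvement of~\eqref{eq:DQ}.

\begin{corollary}\label{cor:logfree}
Under $(k,\eps)$-realizability, there is an $(8\eps,\delta)$-PAC learner with budget $O(k\log(2n/k))$ and sample complexity
\[
O\left(\frac{kd\log(2n/k)+n\log(n/\delta)}{\eps}\right).
\]
\end{corollary}

If the budget is ignored, this sample bound can be obtained by running the algorithm of~\cite{DQ24} with an optimal learner~\cite{MQZ26} in place of empirical risk minimization. That learner is improper and acts on pairs $(i,x)$, so it may produce $n$ different classifiers. The work in Theorem~\ref{thm:upper} is to attain the optimal rate while creating only $k$ classifiers per round.

A simpler variant is proper, like the learner of~\cite{DQ24}. It keeps one factor of $\log(1/\eps)$, but its additive term does not grow with $T$.

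\begin{theorem}\label{thm:proper}
In the setting of Theorem~\ref{thm:upper}, there is a proper $(8\eps,\delta)$-PAC learner with budget $sk$ and sample complexity $O((skdT\log(1/\eps)+n\log(n/\delta))/\eps)$.
\end{theorem}

\paragraph{Matching lower bounds.} Our lower bounds apply to noiseless data and to improper learners with unlimited running time.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $s\ge1$ be integers, and let $d\ge C\log(ks)$. In each case below, there is a class of VC dimension at most $d$ on which every $(\eps,\delta)$-PAC learner with budget $L$ for $(k,0)$-realizable distributions has the stated sample complexity.
\begin{enumerate}
\item[(a)] $\Omega_{k,s}(dn^{1/s}/\eps)$, if $L\le(k-1)(s+1)$ and $n$ is large enough in terms of $k$ and $s$.
\item[(b)] $\Omega_s(kd(n/k)^{1/s}/\eps)$, if $k>s$, $L\le sk$, and $n/k$ is large enough in terms of $s$.
\item[(c)] $\Omega(kd(n/k)^{1/s}/(s^5\eps))$, if $L\le sk/6$ and $(n/k)^{1/s}\ge Cs^5$.
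\item[(d)] $\Omega(n\log(n/\delta)/\eps)$, for any $L$, if $n\ge C$.
\end{enumerate}
\end{theorem}

To compare with the upper bounds, assume $\eps\le1/80$ and apply the theorem with accuracy $8\eps$. Fix $s$, let $k>s$, and let $n/k$ be large. For $d\ge n\log(n/\delta)$, the optimal sample complexity with budget $sk$ is
\[
\Theta_s\left(\frac{kd\,(n/k)^{1/s}}{\eps}\right).
\]
For every $d\ge C\log(ks)$, parts (b) and (d) show that Theorem~\ref{thm:proper} is optimal up to its factor of $\log(1/\eps)$.

Part (a) with $s=1$ says that $2k-2$ classifiers cost $\Omega_k(nd/\eps)$ samples, so collaboration saves only a factor depending on $k$. This covers the \emph{strongly proper} learners of~\cite{DQ24}, which are the proper learners with budget $k$. They were shown there to face a computational obstacle, and we see that they also face a statistical one.

Finally, take $s=\Theta(\log(n/k)/\log\log(n/k))$ in Theorem~\ref{thm:upper}, and the same order with a small constant in part (c). For all $k\ge2$ and large $n/k$, a budget of
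\[
\Theta\left(\frac{k\log(n/k)}{\log\log(n/k)}\right)
\]
is then sufficient and necessary for an overhead of $k\cdot\mathrm{polylog}(n/k)$.

\paragraph{Two labeling functions.} The condition $k>s$ in part (b) cannot simply be removed. When $k=2$, there is a better algorithm.

\begin{theorem}\label{thm:two}
Suppose that $\D_1,\ldots,\D_n$ are $(2,0)$-realizable, and let $2\le L\le n$. There is an $(\eps,\delta)$-PAC learner with budget $L$ and sample complexity
\[
O\left(\frac{L(d+n)\,n^{1/(L-1)}\log n\log(n/\eps)+n\log(1/\delta)}{\eps}\right).
\]
\end{theorem}

By Theorem~\ref{thm:lower}(a) with $s=L-1$, the exponent $1/(L-1)$ is optimal for every fixed $L$.

\subsection{Related Work}

\paragraph{Collaborative learning.} The closest work is~\cite{DQ24}, and we know of no earlier improvement of~\eqref{eq:DQ} for general $k$. Our outer loop, which tests classifiers and retires the satisfied distributions, comes from~\cite{BHPQ17,DQ24}. Simulating mixtures from fixed datasets, and taking a union bound over sets of distributions, appear in~\cite{Qiao18,DQ24}. Multi-distribution learning has also been studied in the agnostic setting~\cite{AHZ23,Peng23,ZZC23} and under bounded label noise~\cite{HSJ26}. Haghtalab, Montasser and Qiao~\cite{HMQ25} study the cost of limiting the number of adaptive rounds. Our lower bounds allow unlimited adaptivity.

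\paragraph{Optimal learners and boosting.} We use the optimal learner of Mathiasen, Qian and Zhivotovskiy~\cite{MQZ26} as a black box. Our minimax argument over smooth weights follows the minimax proof of the hard-core lemma~\cite{Imp95}. The doubling of weights in Section~\ref{sec:two} is in the style of~\cite{Cla95,BHPQ17}.

\paragraph{Locally colorable graphs.} Kierstead, Szemer\'edi and Trotter~\cite{KST84} bounded the chromatic number of graphs whose balls can be colored with few colors. We use their theorem for $k=2$. Bogdanov~\cite{Bog13} proved that their bound is sharp by taking iterated topological joins. The construction in Section~\ref{sec:gadget} is an analogue of his for distributions, and the threshold $(k-1)(s+1)$ has the same origin. We need the additional property that failure means a constant error rate.

Coiteux-Roy et al.~\cite{CDG24} used Bogdanov's graphs to prove lower bounds for distributed coloring. Following Linial~\cite{Lin92}, they run an algorithm on an unsolvable instance that it cannot tell from a valid one. We follow the same plan. In our setting, the difference between the two instances is hidden by a random polynomial, as in secret sharing~\cite{Sha79}.

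\section{Discussion on Open Problems}

\paragraph{The remaining exponents.} For fixed $k\ge3$ and $s$, the least budget that permits an overhead of $n^{1/s+o(1)}$ lies between $(k-1)s+1$ and $ks$. We have not closed this gap. For $k=2$ and noiseless data the lower value is correct, but our proof does not extend to $(2,\eps)$-realizable data.

\paragraph{Logarithmic factors.} Our lower bounds lose factors that depend on $s$. In particular, they do not address whether the factor $\log(2n/k)$ in Corollary~\ref{cor:logfree} is necessary.

\paragraph{Running time.} Like the general algorithm of~\cite{DQ24}, our learners search over partitions of the distributions and are not computationally efficient. It would be useful to find natural classes for which the same trade-off can be reached in polynomial time.

\section{Sample Complexity Upper Bound}\label{sec:upper}

This section proves Theorems~\ref{thm:upper} and~\ref{thm:proper}. We write $\ell=\ln(n/\delta)$ and $\eta=\delta/(10n)$, so that $\ln(1/\eta)\le2\ell$. For a probability vector $w$, let $\D_w=\sum_iw_i\D_i$.

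\subsection{Technical Lemmas}

We use two known results. In both, $\D$ is any distribution and $0<\gamma\le1/2$.

\begin{fact}[{consequence of \cite[Theorem~1]{MQZ26}}]\label{fact:opt}
There is a learner with the following guarantee. If some $f\in\F$ has $\err_\D(f)\le\eps$, then from at least $C(d+\ln(1/\gamma))/\eps$ independent examples it returns, with probability at least $1-\gamma$, a classifier with error at most $1.2\eps$ on $\D$.
\end{fact}

\begin{fact}[{consequence of \cite[Theorem~5.7]{AB99}}]\label{fact:vc}
Given at least $C(d\ln(1/\eps)+\ln(1/\gamma))/\eps$ independent examples from $\D$, with probability at least $1-\gamma$ every $f\in\F$ with training error at most $4\eps$ has $\err_\D(f)\le7\eps$.
\end{fact}

The next lemma lets one collection of datasets serve for many mixtures.

\begin{lemma}\label{lem:pool}
Let $w$ be a probability vector on $U\subseteq[n]$, and let $M$ be a positive integer. For each $i\in U$, suppose we hold $m_i\ge\max\{2Mw_i,6\ln(2n)\}$ independent examples from $\D_i$. We can randomly extract $M$ of these examples, using none twice, so that every event has at most twice its probability under $\D_w^M$.
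\end{lemma}

\begin{proof}
Draw $M$ independent indices from $w$, conditioned on each $i$ occurring at most $m_i$ times. For each index, take the next unused example from that distribution. The result has the law of an independent sample from $\D_w$ conditioned on this event. Before conditioning, the count of $i$ has mean at most $m_i/2$. By a Chernoff bound, it exceeds $m_i$ with probability at most $e^{-m_i/6}\le1/(2n)$. So the event has probability at least $1/2$.
\end{proof}

\subsection{The Learning Algorithm}

One round takes a set $G$ of $N$ active indices and an integer $m\ge C_1\ell/\eps$. Here $C_0$ and $C_1$ are large constants, chosen in that order. Define
\[
M_u=\left\lceil\frac{C_0(d+u\ell)}{\eps}\right\rceil,\qquad b_u=\left\lceil\frac{3M_u}{m}\right\rceil,\qquad J=\lceil800\ln(2n)\rceil.
\]
For a nonempty $U\subseteq G$ of size $u$, let $V_U$ be the set of vectors $v$ of positive integers, indexed by $U$, such that
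\[
|v|:=\sum_{i\in U}v_i\le5u\qquad\text{and}\qquad 2M_uv_i/|v|\le m\quad\text{for all }i\in U.
\]
Note that $|V_U|\le\binom{5u}{u}\le2^{5u}$.

\paragraph{One round.} Draw three independent batches, each with $m$ examples from every $\D_i$, $i\in G$.
\begin{enumerate}
\item For every $U$ and $v\in V_U$, extract $M_{|U|}$ examples from the first batch by Lemma~\ref{lem:pool} with $w=v/|v|$. Let $g_v$ be the output of the learner of Fact~\ref{fact:opt} on these examples.
\item Let $H_U$ consist of the zero function and all majority votes of $J$-tuples from $\{g_v:v\in V_U\}$. A \emph{candidate} is a partition of $G$ into at most $k$ parts, together with a member of $H_U$ for each part $U$. It gives each index the classifier of its part.
\item Select a candidate that minimizes the number of indices $i$ whose classifier has training error above $6\eps$ on the second batch from $\D_i$.
\item For each $i\in G$, test its selected classifier on the third batch from $\D_i$. If the training error is at most $7.5\eps$, output that classifier as $\hat f_i$ and retire $i$.
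\end{enumerate}

A round outputs at most $k$ distinct classifiers. Since $|H_U|\le2^{6|U|J}$, the number of candidates is at most $k^N2^{6NJ}=\exp(O(N\ell))$. This number does not depend on $d$ or $\eps$, which is why selection is cheap.

\begin{lemma}\label{lem:candidate}
Fix a partition $U_1,\ldots,U_{k'}$ of $G$, with $k'\le k$, such that on each part some member of $\F$ has error at most $\eps$ on every distribution. With probability at least $1-\eta$, some candidate has error at most $5\eps$ on all but at most $\sum_j(b_{|U_j|}-1)$ of the distributions.
\end{lemma}

\begin{proof}
Let $U$ be one of the parts, and put $u=|U|$ and $b=b_u$. Every mixture over $U$ satisfies the hypothesis of Fact~\ref{fact:opt}. Apply it with $\gamma=\eta/(2n2^{5u})$. By Lemma~\ref{lem:pool} and a union bound, with probability at least $1-\eta$ all parts satisfy
\begin{equation}\label{eq:base}
\sum_{i\in U}\frac{v_i}{|v|}\err_{\D_i}(g_v)\le1.2\eps\qquad\text{for all }v\in V_U.
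\end{equation}
Assuming~\eqref{eq:base}, we find a member of $H_U$ with at most $b-1$ exceptions. If $b>u$, the zero function works, so suppose $b\le u$.

\paragraph{Step 1: A good random voter.} Let $w$ be a probability vector on $U$ with all entries at most $1/b$. Put $v_i=\lfloor4uw_i\rfloor+1$. Then $4u<|v|\le5u$, and
\[
\frac45w_i\le\frac{v_i}{|v|}\le w_i+\frac1{4u}\le\frac5{4b}.
\]
The upper bound and $b\ge3M_u/m$ give $v\in V_U$. The lower bound and~\eqref{eq:base} give $\sum_iw_i\err_{\D_i}(g_v)\le1.5\eps$.

By the minimax theorem, there is a distribution $\mu$ on $V_U$ with $\sum_iw_i\E_{v\sim\mu}\err_{\D_i}(g_v)\le1.5\eps$ for all such $w$. Call $i$ \emph{regular} if $\E_{v\sim\mu}\err_{\D_i}(g_v)\le1.5\eps$. Taking $w$ uniform on $b$ indices shows that at most $b-1$ indices are not regular.

\paragraph{Step 2: A short majority vote.} For regular $i$, the variable $\min\{1,\err_{\D_i}(g_v)/(20\eps)\}$ has mean at most $0.075$. By Hoeffding's inequality, its average over $J$ independent draws from $\mu$ exceeds $0.1$ with probability at most $e^{-J/800}\le1/(2n)$. Hence some $J$-tuple has average at most $0.1$ for every regular $i$.

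Fix this tuple and a regular $i$. At most $0.1J$ voters have error at least $20\eps$ on $\D_i$. The errors of the remaining voters sum to at most $2\eps J$. Whenever the majority is wrong, at least $0.4J$ of these remaining voters are wrong. By Markov's inequality, the majority has error at most $2\eps J/(0.4J)=5\eps$.
\end{proof}

\begin{lemma}\label{lem:round}
With probability at least $1-4\eta$, every index retired in a round has $\err_{\D_i}(\hat f_i)\le8\eps$, and the number of indices left active is at most
\[
\frac{C_1(kd+N\ell)}{\eps m}.
\]
On the same event, no index is left active if $m\ge C_1(d+N\ell)/\eps$.
\end{lemma}

\begin{proof}
Realizability provides a partition as in Lemma~\ref{lem:candidate}. Let $E=\sum_j(b_{|U_j|}-1)$. Then
\[
E\le\frac3m\sum_jM_{|U_j|}=O\left(\frac{kd+N\ell}{\eps m}\right),
\]
and $E=0$ if $m\ge3M_N$. Condition on the candidates, and suppose that the conclusion of Lemma~\ref{lem:candidate} holds. By a Chernoff bound, with probability at least $1-\eta$ the candidate from that lemma has at most $E$ indices with training error above $6\eps$ in the second batch. The selected candidate then has at most $E$ as well.

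Say that a candidate is \emph{lucky} at $i$ if its classifier has population error above $7\eps$ on $\D_i$, but training error at most $6\eps$ in the second batch. For a fixed candidate these events are independent across $i$, and each has probability at most $e^{-\eps m/14}$. Put
\[
K=\ln(k^N2^{6NJ}2^N/\eta)=O(N\ell),\qquad b'=\lceil14K/(\eps m)\rceil.
\]
A union bound over candidates and subsets of $G$ shows that, with probability at least $1-\eta$, no candidate is lucky at $b'$ indices. The selected candidate therefore has population error above $7\eps$ at no more than $E+b'-1$ indices.

With probability at least $1-\eta$, the third batch retires every index with error at most $7\eps$, and none with error above $8\eps$. Finally, $b'-1\le14K/(\eps m)$, and $b'=1$ if $m\ge14K/\eps$. Both claims follow for large $C_1$.
\end{proof}

We now choose the parameters of the rounds.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
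Let $N_r=n/T^r=kT^{s-r}$. Since $s=1$ or $T\ge2$, we have $\sum_{r=1}^sN_{r-1}\le2n$. Start with $G=[n]$, and run round $r=1,\ldots,s$ with
\[
m=\left\lceil\frac{C_1(kd+N_{r-1}\ell)}{\eps N_r}\right\rceil\ge\frac{C_1\ell}{\eps}.
\]
If the round starts with at most $N_{r-1}$ indices, it draws $O(T(kd+N_{r-1}\ell)/\eps)$ examples. By Lemma~\ref{lem:round}, it leaves at most $N_r$ indices, except with probability $4\eta$. The rounds together draw $O(T(skd+n\ell)/\eps)$ examples and leave at most $k$ indices. We learn these separately by Fact~\ref{fact:opt} with $\gamma=\eta$, using $O(k(d+\ell)/\eps)$ examples. This proves the claim for budget $(s+1)k$.

For budget $sk$, run round $s$ with $m=\lceil C_1(d+N_{s-1}\ell)/\eps\rceil$ instead, so that no index remains. As $N_{s-1}=kT$, this round draws $O((kdT+k^2T^2\ell)/\eps)$ examples.

If a round leaves more indices than stated, we stop and give all of them one of that round's classifiers. The budget and the sample bound then hold in every execution. The failure probability is at most $4s\eta+k\eta\le\delta$.
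\end{proof}

\subsection{A Proper Variant}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
A round now has an integer parameter $b\ge1$. Let $m$ be the least even integer that is at least $C_1(d\ln(1/\eps)/b+\ell)/\eps$, and draw $m$ examples from each active distribution. Find $f_1,\ldots,f_k\in\F$ and assign one of them to each active index, so that all training errors are at most $2\eps$. By realizability and a Chernoff bound, this is possible with probability at least $1-\eta$. Then retire indices using a fresh batch, as in step 4 above.

For every set $U$ of $b$ active indices, apply Lemma~\ref{lem:pool} with uniform weights and $M=bm/2$. Apply Fact~\ref{fact:vc} to the extracted sample with $\gamma=\eta/(2n^b)$. Its conclusion holds for all $U$ with probability at least $1-\eta$.

If all of $U$ is assigned to $f_j$, then $f_j$ has training error at most $4\eps$ on the extracted sample. Its average population error over $U$ is thus at most $7\eps$. Hence each $f_j$ has error above $7\eps$ on at most $b-1$ of its assigned indices. With probability at least $1-3\eta$, the round leaves at most $k(b-1)$ indices, and all retired indices have error at most $8\eps$.

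In round $r$, take $b=\lceil T^{s-r}\rceil$. This leaves at most $N_r$ indices, and none when $r=s$. The round draws $O((kdT\log(1/\eps)+N_{r-1}\ell)/\eps)$ examples. Sum over $r$, and handle a failed round by stopping as before.
\end{proof}

\section{Sample Complexity Lower Bound}

We first build distributions that need many classifiers, although a random short list of classifiers fits nearly all of them. We then modify the few remaining distributions so that the list fits them too. The modified instance is realizable, but many samples are needed to notice the modification.

\subsection{Distributions That Need Many Classifiers}\label{sec:gadget}

Fix integers $\kappa\ge2$ and $s,\tau\ge1$, and put
\[
\Lambda=(\kappa-1)(s+1),\qquad B=25(17\kappa s)^{2\kappa}.
\]
Let $\X_0$ be the set of sequences $x=(x_1,\ldots,x_\tau)$ of vectors in $\{0,1\}^\kappa$ such that $x_t\ne x_{t+1}$ for at most $s$ values of $t$. For a distribution $P$ on $\X_0\times\{0,1\}$, call $t\in[\tau]$ \emph{clean} if there is $j\in[\kappa]$ with $x_{t,j}=y$ almost surely under $P$.

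\begin{lemma}\label{lem:gadget}
There is a family $\cP$ of at most $(B\tau)^s$ distributions on $\X_0\times\{0,1\}$ with two properties.
\begin{enumerate}
\item[(i)] For each $P\in\cP$, all but at most $s$ positions are clean.
\item[(ii)] For any $\Lambda$ or fewer randomized classifiers on $\X_0$, there is $P\in\cP$ on which each of them has error at least $1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0=p_0\le p_1\le\cdots\le p_s\le p_{s+1}=1$ and $\pi\in[0,1]^{(s+1)\times\kappa}$. We define a distribution $P_{p,\pi}$. Independently draw a uniform $\theta\in[0,1)$, a uniform label $y$, and bits $z_{r,j}$ with means $\pi_{r,j}$. Let $r(t)$ be the index $r$ with $(t-1+\theta)/\tau\in[p_{r-1},p_r)$. Set $x_t=z_{r(t)}$ if $y=1$, and let $x_t$ be the bitwise complement of $z_{r(t)}$ if $y=0$.

These distributions satisfy
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(P_{p,\pi},P_{p',\pi'})\le\tau\sum_{r=1}^s|p_r-p'_r|+\sum_{r:\,p_{r-1}<p_r}\|\pi_r-\pi'_r\|_1.
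\end{equation}
To see this, use the same $\theta$ and $y$ for both. The two maps $r(\cdot)$ agree unless a point $(t-1+\theta)/\tau$ falls between $p_r$ and $p'_r$ for some $r$. The first term bounds this probability. When the maps agree, only rows with $p_{r-1}<p_r$ are used, and we couple their bits optimally.

\paragraph{The family.} Let $\cP$ consist of those $P_{p,\pi}$ for which each $p_r$ is a multiple of $1/(8s\tau)$, each $\pi_{r,j}$ is a multiple of $1/(8\kappa(s+1))$, and each row of $\pi$ contains a $1$. Then
\[
|\cP|\le\binom{8s\tau+s}{s}\bigl(8\kappa(s+1)+1\bigr)^{\kappa(s+1)}\le(25\tau)^s(17\kappa s)^{2\kappa s}=(B\tau)^s.
\]
If the interval $((t-1)/\tau,t/\tau)$ contains none of $p_1,\ldots,p_s$, then $r(t)$ does not depend on $\theta$. Any $j$ with $\pi_{r(t),j}=1$ then shows that $t$ is clean. This proves (i).

\paragraph{A sphere of distributions.} Let $\Sigma$ be the set of matrices $u\in\R^{(s+1)\times\kappa}$ with zero row sums and $\sum_{r,j}|u_{r,j}|=1$. It is the unit sphere of a normed space of dimension $\Lambda$. For $u\in\Sigma$, put $p_r=\sum_{r'\le r}\|u_{r'}\|_1$. For a nonzero row $u_r$, let $\pi_{r,j}$ be
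\[
\frac12+\frac{\kappa u_{r,j}}{\|u_r\|_1}
\]
truncated to $[0,1]$. For a zero row, let $\pi_r$ be all ones; such a row is never used. Write $P_u=P_{p,\pi}$.

A nonzero row has an entry of value at least $\|u_r\|_1/(2\kappa)$, so every row of $\pi$ contains a $1$. By~\eqref{eq:tv}, $u\mapsto P_u$ is continuous in total variation, including at matrices with zero rows. Replacing $u$ by $-u$ preserves $p$ and replaces $\pi_{r,j}$ by $1-\pi_{r,j}$ in every nonzero row. Hence $P_{-u}$ is $P_u$ with the label flipped.

\paragraph{Applying the Borsuk--Ulam theorem.} Let $h_1,\ldots,h_\Lambda$ be randomized classifiers, padding the list if necessary. The functions $\Phi_a(u)=\err_{P_u}(h_a)-1/2$ are continuous and odd. The Borsuk--Ulam theorem states that a continuous odd map from $S^{\Lambda-1}$ to $\R^{\Lambda-1}$ has a zero. Applied to $(\Phi_a-\Phi_\Lambda)_{a<\Lambda}$, it gives a point $u$ at which all $\Phi_a(u)$ are equal. After replacing $u$ by $-u$ if necessary, all the classifiers have error at least $1/2$ on $P_u$.

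Round the parameters of $P_u$ up to the two grids. The result belongs to $\cP$, and by~\eqref{eq:tv} it is within distance $1/8+1/8$ of $P_u$. This proves (ii).
\end{proof}

\subsection{Hiding a Realizable Instance}

We use $q$ copies of $\cP$, each with $\kappa$ labeling functions of its own.

\begin{lemma}\label{lem:plant}
Let $q\ge1$ be an integer and $\rho\in(0,1]$. Suppose that
\[
q\kappa\le k,\qquad\left\lfloor\frac{L}{\Lambda+1}\right\rfloor\le(1-\rho)q,\qquad\tau\ge\frac{10s}{\rho},\qquad n\ge q(B\tau)^s,\qquad d\ge C\log(ks).
\]
There is a class of VC dimension at most $d$ on which every $(\eps,1/10)$-PAC learner with budget $L$ for $(k,0)$-realizable distributions has sample complexity $\Omega(\rho^2qd\tau/(s\eps))$.
\end{lemma}

\begin{proof}
Let $d_0$ be a positive integer, to be chosen shortly, and put $M_0=\lfloor\rho d_0\tau/(50s\eps)\rfloor$. Take a prime $Q>20$ with $(d_0^2+M_0)/Q\le\rho/10$, and let $W=\mathbb{F}_Q^2$. For a polynomial $\varphi$ over $\mathbb{F}_Q$ of degree less than $d_0$, let $\Gamma_\varphi\subseteq W$ be its graph.

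\paragraph{The hypothesis class.} The instance space is the disjoint union of $\X_0\times W$, the cube $\{0,1\}^q$, and a point $\bot$. For $\beta\in[q]$, $t\in[\tau]$, $j\in[\kappa]$ and each $\varphi$, the class contains the function $f=f_{\beta,t,j,\varphi}$ given by
\[
f(x,w)=x_{t,j}\oplus\mathbf{1}\{w\in\Gamma_\varphi\},\qquad f(\zeta)=\zeta_\beta\quad(\zeta\in\{0,1\}^q),\qquad f(\bot)=0.
\]
The graphs $\Gamma_\varphi$ have VC dimension at most $d_0$, because $d_0$ points of a graph determine it. Fix $m\ge d_0$ instances. For each $j$, the pattern of the bits $x_{t,j}$ on these instances changes at most $sm$ times as $t$ increases. By Sauer's lemma, the class has at most $q\kappa(sm+1)(em/d_0)^{d_0}$ patterns on them. Its VC dimension is therefore $O(d_0+\log(ks))$. We choose $d_0=\Omega(d)$ so that this is at most $d$.

\paragraph{The distributions.} For $P\in\cP$ and $t\in[\tau]$, let $j(P,t)$ be a coordinate witnessing that $t$ is clean, or $1$ if $t$ is not clean. For each \emph{block} $\beta\in[q]$, draw $t_\beta$ and $\varphi_\beta$ uniformly and independently. The block contains a distribution $\D_{\beta,P}$ for each $P\in\cP$, sampled as follows.
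\begin{itemize}
\item With probability $5\eps$, output a \emph{tag example} $(\zeta,\zeta_\beta)$ with $\zeta$ uniform.
\item With probability $5\eps$, output a \emph{main example} $((x,w),y)$ with $(x,y)\sim P$. Call it \emph{marked} if $x_{t_\beta,j(P,t_\beta)}\ne y$. Draw $w$ uniformly from $\Gamma_{\varphi_\beta}$ if it is marked, and from $W\setminus\Gamma_{\varphi_\beta}$ otherwise.
\item With the remaining probability, output $(\bot,0)$.
\end{itemize}
Add point masses at $(\bot,0)$ until there are $n$ distributions. The function $f_{\beta,t_\beta,j(P,t_\beta),\varphi_\beta}$ has zero error on $\D_{\beta,P}$. At most $q\kappa\le k$ functions occur in this way, so the instance is $(k,0)$-realizable.

Say that block $\beta$ \emph{owns} a classifier if the classifier has error below $1/4$ on the tag examples of $\beta$. Two coordinates of $\zeta$ differ with probability $1/2$, so a classifier has at most one owner. Call a block \emph{deficient} if it owns at most $\Lambda$ of the distinct returned classifiers. By the assumption on $L$, at least $\rho q$ blocks are deficient.

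Let $\cE_\beta$ be the event that the learner halts after drawing at most $M_0$ examples from block $\beta$, and that this block is deficient. Let $\mathcal{S}$ be the event that all outputs have error at most $\eps$. We claim that
\begin{equation}\label{eq:block}
\Pr[\cE_\beta\cap\mathcal{S}]\le0.3\rho.
\end{equation}

\paragraph{Comparison with a null experiment.} Fix $\beta$. The \emph{null experiment} is the same as the real one, except that $w$ is uniform on $W$ in all main examples of block $\beta$. The learner's run in this experiment is independent of $t_\beta$.

If $\cE_\beta$ occurs in the null run, regard the classifiers owned by $\beta$ as randomized classifiers on $\X_0$, by drawing $w$ uniformly. Let $P^*$ be the first member of $\cP$ on which they all have error at least $1/4$. It exists by Lemma~\ref{lem:gadget}(ii), and it is determined by the null run.

In each experiment, generate the values $w$ of block $\beta$ from two lists, one for marked examples and one for unmarked examples. Consider the first $d_0$ entries of the marked list and the first $M_0$ entries of the unmarked list. In the null experiment these are independent and uniform. In the real experiment, given $\varphi_\beta$, each unmarked entry is within distance $1/Q$ of uniform. The marked entries have independent uniform first coordinates. When these are distinct, the second coordinates are also independent and uniform, over the choice of $\varphi_\beta$. Thus the two joint laws are within distance $(d_0^2+M_0)/Q\le\rho/10$.

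Couple these entries optimally. Use the same $t_\beta$, the same other blocks, the same coins of the learner, and the same remaining components of all examples. Each of the following events has probability at most $\rho/10$.
\begin{enumerate}
\item The coupled entries differ.
\item More than $d_0$ of the first $M_0$ examples from block $\beta$ in the null run are marked.
\item The event $\cE_\beta$ occurs in the null run, and $t_\beta$ is not clean for $P^*$.
\end{enumerate}
For the second event, the expected number of main examples among these draws is at most $5\eps M_0$. A main example can be marked only if $t_\beta$ is not clean for its distribution $P$. Given the null run, this has probability at most $s/\tau$. Markov's inequality gives the bound $5\eps M_0s/(\tau d_0)\le\rho/10$. For the third event, the same independence gives the bound $s/\tau\le\rho/10$.

Suppose that none of the three events occurs, and that $\cE_\beta$ occurs in the real run. The runs agree until the learner requests an $(M_0+1)$-st example from block $\beta$, which it never does. So they have the same output, and $t_\beta$ is clean for $P^*$. Let $h$ be the classifier returned for $\D_{\beta,P^*}$.

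If $\beta$ does not own $h$, the tag examples give $h$ an error of at least $5\eps/4$. Suppose that $\beta$ owns $h$. No main example of $\D_{\beta,P^*}$ is marked, so $w$ is uniform on $W\setminus\Gamma_{\varphi_\beta}$ and independent of $(x,y)$. By the choice of $P^*$, the error of $h$ is at least $5\eps(1/4-1/Q)>\eps$. In both cases $\mathcal{S}$ fails, which proves~\eqref{eq:block}.

\paragraph{Summing over blocks.} Let $M$ be the number of examples drawn in the real run. At most $M/(M_0+1)$ blocks supply more than $M_0$ examples. Hence at least $\rho q-M/(M_0+1)$ of the events $\cE_\beta$ occur. Since $\Pr[\mathcal{S}]\ge0.9$,
\[
0.3\rho q\ge\sum_\beta\Pr[\cE_\beta\cap\mathcal{S}]\ge0.9\rho q-\frac{\E M}{M_0+1}.
\]
Thus $\E M\ge0.6\rho q(M_0+1)=\Omega(\rho^2qd\tau/(s\eps))$. Some fixed instance attains at least this average.
\end{proof}

\subsection{Choosing the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
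For parts (a)--(c), apply Lemma~\ref{lem:plant} with $\tau=\lfloor(n/q)^{1/s}/B\rfloor$. In each case, the assumption on $n$ ensures $\tau\ge10s/\rho$.

For (a), take $\kappa=k$ and $q=\rho=1$.

For (b), the condition $k>s$ gives $sk\le(k-1)(s+1)$. So (a) suffices when $k<(2s+2)(4s+2)$. Otherwise take $\kappa=2s+2$, $q=\lfloor k/\kappa\rfloor\ge4s+2$ and $\rho=1/(4s+2)$. Then $\Lambda=\kappa(s+1/2)$ and $L<s\kappa(q+1)$, so
\[
\frac{L}{\Lambda+1}<(q+1)\left(1-\frac1{2s+1}\right)\le q+1-\frac{q}{2s+1}\le(1-\rho)q.
\]
Here $B$ and $\rho$ depend only on $s$, and $q=\Theta_s(k)$.

For (c), take $\kappa=2$, $q=\lfloor k/2\rfloor\ge k/3$ and $\rho=1/2$. Then $L/(\Lambda+1)\le k/6\le q/2$ and $B=O(s^4)$.

Part (d) is a standard posterior calculation. Use the two functions on $\{\bot,x\}$ that vanish at $\bot$. Choose each $\D_i$ independently and uniformly from three options. One is the point mass at $(\bot,0)$, and the other two move mass $2\eps$ from it to $(x,0)$ or to $(x,1)$.

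Condition on the learner's run. Let $m_i$ be the number of draws from $\D_i$, and let $I$ be the set of indices that never produced $x$. Put $\lambda_i=(1-2\eps)^{m_i}$. The distributions remain independent under this conditioning. For $i\in I$, the output $\hat f_i$ has error above $\eps$ with probability at least $\lambda_i/(1+2\lambda_i)\ge\lambda_i/3$. So the conditional success probability is at most $\exp(-\sum_{i\in I}\lambda_i/3)$.

By Markov's inequality, with probability at least $1/2$ the conditional failure probability is at most $2\delta$. This implies $\sum_{i\in I}\lambda_i\le7\delta$. Also $|I|\ge n/4$ with probability at least $3/4$, since $I$ contains all the point masses. When both hold, Jensen's inequality gives
\[
\sum_{i\in I}m_i\ge\frac{|I|\ln(|I|/(7\delta))}{\ln(1/(1-2\eps))}=\Omega\left(\frac{n\log(n/\delta)}{\eps}\right).\qedhere
\]
\end{proof}

\section{Two Labeling Functions via Graph Coloring}\label{sec:two}

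To prove Theorem~\ref{thm:two}, we learn many pairs of classifiers, each with a split of the distributions into two groups. We then merge all the pairs into $L$ classifiers by coloring a graph. Put
\[
R=2(L-1)\lceil n^{1/(L-1)}\rceil,\qquad A=4R+3.
\]

\subsection{Merging Pairs of Classifiers}

\begin{fact}[{\cite[Theorem~1]{KST84}}]\label{fact:kst}
Let $a$, $c$ and $r$ be positive integers. If a graph has at most $\lfloor r/(2a)\rfloor^a$ vertices and every ball of radius $r$ induces a $c$-colorable subgraph, then the graph is $(a(c-1)+1)$-colorable.
\end{fact}

\begin{lemma}\label{lem:merge}
For $t\in[N]$, let $f_1^t,f_2^t$ be classifiers and let $c^t\in\{1,2\}^n$. Write $g_i^t=f^t_{c_i^t}$. From these objects alone, we can construct $\hat f_1,\ldots,\hat f_n$, of which at most $L$ are distinct, such that
\[
\err_{\D_i}(\hat f_i)\le\frac AN\sum_{t=1}^N\err_{\D_i}(g_i^t)\qquad\text{for all }i.
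\]
\end{lemma}

\begin{proof}
Join $i$ and $j$ by an edge if $c_i^t=c_j^t$ for at most $2N/A$ values of $t$. Consider an odd cycle of length $l$. For each $t$, some edge of the cycle has the same value of $c^t$ at both ends. Hence $N\le2lN/A$, and so $l>2R+1$.

Every ball of radius $R$ is therefore bipartite, since an edge inside a distance layer would create an odd cycle of length at most $2R+1$. By Fact~\ref{fact:kst} with $c=2$ and $a=L-1$, the graph has an $L$-coloring.

For each color, define a classifier $h$ as follows. Set $h(x)=1$ exactly when some index $j$ of that color has $g_j^t(x)=1$ for all but at most $N/A$ values of $t$. Let $\hat f_i$ be the classifier of the color of $i$.

Suppose that $g_i^t(x)\ne y$ for at most $N/A$ values of $t$. We claim that $\hat f_i(x)=y$. For $y=1$ this is the definition. For $y=0$, suppose that some $j$ of the same color witnesses $\hat f_i(x)=1$. Whenever $c_i^t=c_j^t$, the classifiers $g_i^t$ and $g_j^t$ coincide. Their common value at $x$ is $1$ at most $N/A$ times, and $0$ at most $N/A$ times. So $c_i^t=c_j^t$ at most $2N/A<N$ times. Thus $i$ and $j$ are distinct and adjacent, a contradiction. The lemma now follows from Markov's inequality.
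\end{proof}

\subsection{Learning the Pairs}

Lemma~\ref{lem:merge} calls for an average error of about $\eps/A$ on every distribution. To reach this at a cost nearly linear in $A/\eps$, we reuse the training data and draw just one test example per distribution in each round.

\begin{lemma}\label{lem:pairs}
Suppose that the distributions are $(2,0)$-realizable, and let $N\ge\ln(20n^2)$ be an integer. Using $O((d+n)N\log N)$ examples, we can find, with probability at least $0.7$, objects as in Lemma~\ref{lem:merge} such that
\[
\sum_{t=1}^N\err_{\D_i}(g_i^t)\le2\ln(20n^2)\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Let $m_0$ be the least even integer that is at least $C(d+n)N\ln N/n$. Each distribution has an infinite training stream, which we read only as needed. Start with $v_i=1$ for all $i$, and do the following in each round $t=1,\ldots,N$.
\begin{enumerate}
\item Choose $f_1^t,f_2^t\in\F$ and $c^t$ so that each $g_i^t$ is consistent with the first $v_im_0$ examples of stream $i$. This is possible by realizability.
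\item For each $i$, draw one fresh test example from $\D_i$. If $g_i^t$ mislabels it, double $v_i$.
\item Abort if $|v|=\sum_iv_i>2n$.
\end{enumerate}
This draws at most $2nm_0+nN$ examples. Write $e_{i,t}=\err_{\D_i}(g_i^t)$.

The class of maps $(i,x)\mapsto f_{c_i}(x)$, with $f_1,f_2\in\F$ and $c\in\{1,2\}^n$, has VC dimension $O(d+n)$ by~\cite[Section~3]{DQ24}. There are at most $4^n$ vectors $v$ of positive integers with $|v|\le2n$. For each of them, apply Lemma~\ref{lem:pool} with $w=v/|v|$ and $M=nm_0/2$, recording the source of each example. Apply Fact~\ref{fact:vc} to the above class, with accuracy parameter $1/(140N)$ and $\gamma=4^{-n}/20$.

With probability at least $0.9$ over the streams, every choice consistent with the prefixes of any such $v$ has $v/|v|$-weighted error at most $1/(20N)$. For these streams, every round satisfies
\[
\sum_iv_ie_{i,t}\le\frac{|v|}{20N}\le\frac{n}{10N}.
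\]
The left side is the conditional expected increase of $|v|$ in the round. So the expected total increase is at most $n/10$. An abort requires an increase of more than $n$, and thus has probability at most $0.1$.

For each $i$, consider $\exp(\frac12\sum_{t'\le t}e_{i,t'})/v_i$ at the end of round $t$, frozen after an abort. This process starts at $1$. It is a supermartingale, because the test multiplies $1/v_i$ by $1-e_{i,t}/2\le\exp(-e_{i,t}/2)$ in expectation. With probability at least $0.9$, its final value is at most $10n$ for all $i$. If there was also no abort, then $v_i\le2n$, and so $\exp(\frac12\sum_te_{i,t})\le20n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $N=\lceil4A\ln(20n^2)/\eps\rceil$. By Lemmas~\ref{lem:merge} and~\ref{lem:pairs}, one attempt produces, with probability at least $0.7$, at most $L$ classifiers with $\err_{\D_i}(\hat f_i)\le\eps/2$ for all $i$.

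Unless attempt $j$ aborts, test each $\hat f_i$ on $O(\log(nj/\delta)/\eps)$ fresh examples. Accept if all training errors are at most $3\eps/4$. After an abort or a rejection, start again. By a Chernoff bound, except with probability $\delta/(2j^2)$, the test accepts if all errors are at most $\eps/2$ and rejects if any error exceeds $\eps$.

The probability of ever accepting an inaccurate output is at most $\sum_j\delta/(2j^2)<\delta$. Each attempt is accepted with probability at least $0.65$. The expected number of examples is therefore
\[
O\left((d+n)N\log N+\frac{n\log(n/\delta)}{\eps}\right).
\]
Substituting $A=O(Ln^{1/(L-1)})$ and $\log N=O(\log(n/\eps))$ gives the stated bound.
\end{proof}

\end{document}
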